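# Beyond Log-Concavity and Random Scans: Polylogarithmic Convergence Bounds for the Systematic-Scan Gibbs Sampler in Relative Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gibbs sampler is usually run by sweeping through the variables in a fixed order, but its sharp guarantees require a random order and a log-concave target. We remove both requirements. Consider a target with $M$ blocks and an $L$-smooth potential. Suppose that it satisfies a log-Sobolev inequality with constant $\alpha$, and that its single-block conditionals satisfy a transport inequality with constant $a$. We prove that, for every scan order, $O(L^2\log^3M/(\alpha a))$ sweeps halve the relative entropy, from any initial law and for blocks of any dimension. For strongly log-concave targets the factor $\log^3M$ improves to $\log^2M$, and the resulting one-sweep contraction coefficient has optimal order. The assumption on the conditionals cannot be dropped. The proof restores log-concavity by a Gaussian observation of the state, then propagates local equilibrium along a binary decomposition of the sweep. The result covers weakly log-concave laws, Gaussian mixtures and soft-spin systems with dense interactions.

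## 1. Introduction

The Gibbs sampler (Geman and Geman, 1984) is a basic inference tool for graphical, latent-variable and energy-based models. It has no step size to tune and needs only low-dimensional conditional laws.

**Scan order.** The *random scan* resamples a uniformly chosen block at each step. The *systematic scan* visits the $M$ blocks in turn and is the usual implementation. Their running times can differ by polynomial factors in $M$ (He et al., 2016). It is therefore natural to ask whether smooth, well-conditioned targets need a polynomial number of sweeps. To our knowledge, this was open even under strong log-concavity.

**Gaussian smoothing approach.** Conditioning on a sufficiently precise Gaussian observation of the state makes a smooth target strongly log-concave. This fact underlies the proximal sampler (Chen et al., 2022) and localization schemes (Chen and Eldan, 2022). It combines easily with the random scan, whose analysis evaluates all block updates at the same law. In a sweep, each block reaches equilibrium at a different time, and later updates disturb it. These disturbances must be added up without losing a factor $M$.

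**Related literature.** Existing results fall into two groups.

The *first group* concerns the random scan. Ascolani et al. (2024) proved entropy contraction by a factor $1-1/(\kappa M)$ per step for strongly log-concave targets with condition number $\kappa$. Power (2026) extended this to non-uniform selection probabilities.

The *second group* concerns the systematic scan. For Gaussian targets it reduces to the Gauss–Seidel iteration (Roberts and Sahu, 1997), whose worst case was studied by Oswald (1994) and Sun and Ye (2021). Wang and Wu (2014) treat weakly dependent targets under a Dobrushin condition. Gaitonde and Mossel (2024) show that the spectral gap of a sweep is at least of order $1/M$ times that of one random-scan step. For strongly log-concave targets, this gives a relaxation time of $O(\kappa M^2)$ sweeps. Closest to our setting, Goyal et al. (2025) analyze both scans under isoperimetric assumptions, with mixing bounds polynomial in the dimension.

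**Contributions.** We prove entropy contraction for the systematic scan with polylogarithmic dependence on $M$, assuming neither convexity nor weak dependence. All constants are explicit, and no warm start is needed. Under strong log-concavity we identify the worst-case contraction coefficient up to a universal factor. We also separate the two scans: smoothness and a log-Sobolev inequality alone control entropy contraction for the random scan, but not for the systematic scan.

We use the triangular transport argument of Ascolani et al. (2024), extended to conditionals evaluated at outdated states, and a blockwise coupling in the spirit of Marton (2013). The main new ingredient is the merging inequality of Proposition B.2.

Section 2 defines the sampler and Section 3 states the main result. Section 4 gives examples, and Section 5 discusses sharpness. Section 6 outlines the proof, which is given in full in the appendix.

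## 2. Gibbs Samplers

Let $\pi\propto e^{-V}$ be a probability density on $\mathbb R^d=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_M}$, with $M\ge2$, and set $n=\lceil\log_2M\rceil$. We write $x_T$ for the blocks indexed by $T$, and $x_{-j}$ for all blocks except the $j$-th. The kernel $P_j$ replaces $x_j$ by a draw from the conditional law $\pi_j(\cdot\mid x_{-j})$.

### 2.1. The systematic scan

A sweep is the kernel $P=P_1\cdots P_M$. Given $\mu$ with $\mathrm{KL}(\mu|\pi)<\infty$, put $\mu_0=\mu$ and $\mu_j=\mu_{j-1}P_j$. By the chain rule, update $j$ dissipates
$$
\Delta_j:=\mathrm{KL}(\mu_{j-1}|\pi)-\mathrm{KL}(\mu_j|\pi)=\int \mathrm{KL}\big(\mu_{j-1}(\cdot\mid x_{-j})\,\big|\,\pi_j(\cdot\mid x_{-j})\big)\,\mu_{j-1}(\mathrm dx). \tag{1}
$$
The whole sweep dissipates
$$
\Delta(\mu):=\sum_j\Delta_j=\mathrm{KL}(\mu|\pi)-\mathrm{KL}(\mu P|\pi).
$$

## 3. Convergence guarantees for the systematic scan

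We say that $\pi$ satisfies $\mathrm{LSI}(\alpha)$ if $\mathrm{KL}(\mu|\pi)\le \mathcal I(\mu|\pi)/(2\alpha)$ for all $\mu$, where $\mathcal I(\mu|\pi)=\int|\nabla\log(\mathrm d\mu/\mathrm d\pi)|^2\mathrm d\mu$. We make three assumptions.

**H1.** $V$ is differentiable and $\nabla V$ is $L$-Lipschitz.

**H2.** $\pi$ satisfies $\mathrm{LSI}(\alpha)$ for some $\alpha>0$.

**H3.** There is $a>0$ such that, for every $j$, every $x_{-j}$ and every law $\nu$ on $\mathbb R^{d_j}$,
$$
\mathcal W_2^2\big(\nu,\pi_j(\cdot\mid x_{-j})\big)\le \frac2a\,\mathrm{KL}\big(\nu\,|\,\pi_j(\cdot\mid x_{-j})\big).
$$

**Remark 3.1.** H3 holds if the conditionals satisfy $\mathrm{LSI}(a)$, for instance if $V$ is $a$-strongly convex in each block separately. Multimodal conditionals are allowed. If $V$ is $\alpha$-strongly convex, then H2 holds and H3 holds with $a=\alpha$.

### 3.1. Main result

The formal statement, with constants, is Theorem C.1.

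**Theorem 3.2 (Informal).** *Under H1–H3, for a universal $c>0$ and every initial law $\mu$,*
$$
\mathrm{KL}(\mu P^k|\pi)\le\exp\Big(-\frac{c\,\alpha a}{L^2\log^3M}\,k\Big)\,\mathrm{KL}(\mu|\pi).
$$
*If $V$ is $\alpha$-strongly convex, $\log^3M$ can be replaced by $\log^2M$.*

**Remark 3.3.**

- If $\nabla V(x_\star)=0$ and $\mu=\mathcal N(x_\star,I/L)$, then $\mathcal I(\mu|\pi)\le4Ld$, so $\mathrm{KL}(\mu|\pi)\le 2Ld/\alpha$. Relative entropy $\varepsilon$ is therefore reached after $O\big(\frac{L^2}{\alpha a}\log^3M\,\log\frac{Ld}{\alpha\varepsilon}\big)$ sweeps.
- The assumptions do not depend on the ordering of the blocks. The order may change between sweeps, provided it is chosen independently of the chain.
- The sampler commutes with invertible linear changes of variables within blocks, so the constants may be optimized over them.

## 4. Gaussian mixture and soft-spin examples

Consider the condition
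$$
\langle\nabla V(x)-\nabla V(y),x-y\rangle\ge\lambda|x-y|^2-b|x-y|,\qquad x,y\in\mathbb R^d, \tag{2}
$$
with $\lambda>0$ and $b\ge0$. It is implied by weak log-concavity in the sense of Conforti (2024). Gentiloni-Silveri and Ocello (2025, Proposition 4.1) showed that isotropic Gaussian mixtures are weakly log-concave with Lipschitz score. We verify below the constants that we need.

**Proposition 4.1.** *Condition (2) implies H2 and H3 with $\alpha=a=\frac\lambda2e^{-b^2/\lambda}$. In particular, let $\pi=Q*\mathcal N(0,\sigma^2I)$, with $Q$ supported in a ball of radius $R$. Then H1–H3 hold with*
$$
L=\sigma^{-2}\max\{1,R^2/\sigma^2\},\qquad \alpha=a=\tfrac12\sigma^{-2}e^{-4R^2/\sigma^2}.
$$

**Proposition 4.2.** *Let the blocks be scalar and $V(x)=\sum_j\psi(x_j)-\frac12\langle x,Ax\rangle$. Suppose that $|\psi''|\le L_0$, that every linear tilt of $e^{-\psi}$ satisfies $\mathrm{LSI}(\gamma)$, and that $0\preceq A\preceq\eta I$ with $\eta<\gamma$. Then H1–H3 hold with $L=L_0+\eta$ and $\alpha=a=\gamma-\eta$.*

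Condition (2) is invariant under linear tilts, so $\psi$ may be a double well. The absolute row sums of $A$ may be of order $\sqrt d$, outside the range of Dobrushin's condition.

## 5. Sharpness across regimes

**Log-concave targets.** Gaussian targets already attain the dependence on all the parameters.

**Proposition 5.1.** *Let $N,r\ge1$ be integers, $\alpha\in(0,1]$, and $M=d=2Nr$. There is a Gaussian target with an $\alpha$-strongly convex potential, $L=1+\alpha$ and $a=\alpha+1/(2r)$, and a law $\mu$ with $\Delta(\mu)>0$, such that*
$$
\mathrm{KL}(\mu P|\pi)\ge\frac1{\alpha a}\Big(\frac{\log N}{9}-\frac14\Big)_+^2\Delta(\mu).
$$

For $\alpha\le1/(2r)$ and large $N\ge r$, this matches the upper bound $n^2L^2/(\alpha a)$ of Theorem C.1 up to a universal factor.

**Non-log-concave targets.** Without H3, no bound in terms of $\alpha$, $L$ and $M$ is possible for the systematic scan.

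**Proposition 5.2.** *For $M=d=3$, there are fixed $\alpha,L>0$ such that the supremum of $\mathrm{KL}(\mu P|\pi)/\mathrm{KL}(\mu|\pi)$, over all $\pi$ satisfying H1–H2 and all $\mu$, equals one.*

The random scan does not need H3.

**Proposition 5.3.** *Under H1–H2, the kernel $\bar P=M^{-1}\sum_jP_j$ satisfies*
$$
\mathrm{KL}(\mu\bar P|\pi)\le\Big(1-\frac{\alpha}{9LM}\Big)\mathrm{KL}(\mu|\pi).
$$

## 6. Sketch of the proof of the main result

We bound the entropy left after a sweep by a multiple of the entropy dissipated during it.

**Bound on the displacement.** We couple $\mu_0,\dots,\mu_M$ by moving one block at a time along an optimal transport plan. The moves $\delta_j$ lie in orthogonal subspaces, so H3 gives $\mathbb E|\delta|^2\le2\Delta(\mu)/a$.

**Bound on the local equilibrium defect.** Let $Y$ be the final state plus Gaussian noise of precision $s>L$. For an interval $T$ of blocks, let $J_T$ be the relative entropy of these blocks just after they are swept, conditionally on the other blocks and on $Y_T$. A single block has $J_T=0$. If $T$ consists of an interval $S$ followed by an interval $S'$, we prove
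$$
J_T\le\frac{s+2L}{s-L}\Big(J_S+J_{S'}+\frac{s+L}2\,\mathbb E|\delta_{S'}|^2\Big).
$$
Updating $S'$ affects $S$ in two ways. It changes the force on $S$, and it lets $Y_{S'}$ reveal additional information about $S$. Both effects are controlled by the squared displacement. With $s\asymp Ln$, the prefactors over the $n$ levels of a binary tree have bounded product. Hence $J_{\{1,\dots,M\}}\lesssim n^2(L/a)\Delta(\mu)$.

**Bound on the relative entropy.** H2 allows us to remove the Gaussian observation at the price of a factor $1+s/\alpha\lesssim nL/\alpha$.

## 7. Conclusions

For fixed $L/\alpha$ and $L/a$, polylogarithmically many sweeps suffice, in any order and without log-concavity. The one-sweep coefficient has optimal order for strongly log-concave targets. In general, a factor $\log M$ remains between our upper and lower bounds. The analysis assumes exact conditional sampling and does not cover Metropolis-within-Gibbs updates.

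# Appendix

Appendix A verifies the examples. Appendix B proves the merging inequality, and Appendix C deduces the main theorem. Appendix D proves the statements of Section 5. Appendix E contains the standard facts (F1)–(F4) and two technical lemmata. We write $\mathcal L$ for a law, $h$ for differential entropy and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information.

## A. Gaussian mixture and soft-spin examples

*Proof of Proposition 4.1.* Put $r=|y-x|$. Integrating (2) along the segment from $x$ to $y$ gives
$$
V(y)-V(x)-\langle\nabla V(x),y-x\rangle\ge\frac\lambda2r^2-br\ge\frac\lambda4r^2-\frac{b^2}\lambda .
$$
The function
$$
\tilde V(y)=\sup_x\Big\{V(x)+\langle\nabla V(x),y-x\rangle+\frac\lambda4|y-x|^2\Big\}
$$
is therefore $\lambda/2$-strongly convex and satisfies $V\le\tilde V\le V+b^2/\lambda$. So (F1) gives H2. Every conditional potential also satisfies (2), so the same argument and (F2) give H3.

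For the mixture, let $m(x)$ and $C(x)$ be the posterior mean and covariance of the center given $x$. Then
$$
\nabla V(x)=\frac{x-m(x)}{\sigma^2},\qquad \nabla^2V(x)=\frac I{\sigma^2}-\frac{C(x)}{\sigma^4}.
$$
Since $0\preceq C\preceq R^2I$, H1 holds with the stated $L$. Since $|m(x)-m(y)|\le2R$, condition (2) holds with $\lambda=\sigma^{-2}$ and $b=2R\sigma^{-2}$. ∎

*Proof of Proposition 4.2.* H1 is immediate. For H2 we follow Bauerschmidt and Bodineau (2019). Given $x$, draw $w\sim\mathcal N(A^{1/2}x,I)$. Let $\pi^w$ and $\mu^w$ be the posteriors of $x$ under the priors $\pi$ and $\mu$.

The law $\pi^w$ is a product of linear tilts of $e^{-\psi}$, so it satisfies $\mathrm{LSI}(\gamma)$. Also $\mathrm d\mu^w/\mathrm d\pi^w\propto\mathrm d\mu/\mathrm d\pi$. Averaging over the law of $w$ under $\mu$ gives
$$
D:=\mathbb E\,\mathrm{KL}(\mu^w|\pi^w)\le\mathcal I(\mu|\pi)/(2\gamma).
$$

Under $\pi$, the potential of $w$ has Hessian $I-A^{1/2}\mathrm{Cov}(\pi^w)A^{1/2}\succeq(1-\eta/\gamma)I$. The relative score of the two laws of $w$ is $A^{1/2}$ times the difference of the means of $\mu^w$ and $\pi^w$. By (F2), its mean square is at most $2\eta D/\gamma$. By (F1), the relative entropy of these two laws is then at most $\eta D/(\gamma-\eta)$. The chain rule yields
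$$
\mathrm{KL}(\mu|\pi)\le\frac{\gamma D}{\gamma-\eta}\le\frac{\mathcal I(\mu|\pi)}{2(\gamma-\eta)}.
$$
Each conditional of $\pi$ is a one-dimensional model of the same form, so H3 follows from (F2). ∎

## B. Propagation of local equilibrium

Throughout this section we assume H1–H3 and $\mathrm{KL}(\mu|\pi)<\infty$. By (F2), every $\mu_j$ has a finite second moment.

### B.1. A coupling with small moves

**Lemma B.1.** *There are random vectors $X,X'$ such that $X^j:=(X'_{\le j},X_{>j})$ has law $\mu_j$ for $0\le j\le M$, and $\delta:=X'-X$ satisfies $\mathbb E|\delta|^2\le2\Delta(\mu)/a$.*

*Proof.* Draw $X^0=X\sim\mu$. Given $X^{j-1}=x$, keep $x_{-j}$. Take an optimal coupling of $\mu_{j-1}(\cdot\mid x_{-j})$ and $\pi_j(\cdot\mid x_{-j})$, and draw $X'_j$ from it conditionally on its first coordinate being $x_j$. By induction $X^j\sim\mu_j$. By H3 and (1), $\mathbb E|\delta_j|^2\le2\Delta_j/a$. Sum over $j$. ∎

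### B.2. The local equilibrium defect

Fix $s>L$. Let $Y=X'+s^{-1/2}G$, where $G$ is a standard Gaussian vector independent of $(X,X')$. For an interval $T=\{i+1,\dots,k\}$, let
$$
R_T=(X'_{\le i},X_{>k})
$$
be the blocks that stay fixed while $T$ is swept. Define a random probability density in $x_T$ by
$$
\nu_T(x_T)\propto e^{-U_T(x_T)},\qquad U_T(x_T)=V(x_T,R_T)+\frac s2|x_T-Y_T|^2 .
$$
By H1, $U_T$ is $(s-L)$-strongly convex and its gradient is $(s+L)$-Lipschitz. Set
$$
J_T=\mathbb E\,\mathrm{KL}\big(\mathcal L(X'_T\mid R_T,Y_T)\,\big|\,\nu_T\big).
$$

By Bayes' formula, $\nu_T$ would be the conditional law of $X'_T$ given $(R_T,Y_T)$ if $X^k$ had law $\pi$. The chain rule therefore gives $J_T\le\mathrm{KL}(\mu_k|\pi)<\infty$. For the full interval it gives
$$
\mathrm{KL}(\mu P|\pi)=\mathrm{KL}\big(\mu P*\mathcal N(0,I/s)\,\big|\,\pi*\mathcal N(0,I/s)\big)+J_{\{1,\dots,M\}} .
$$
By (F3), it follows that
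$$
\mathrm{KL}(\mu P|\pi)\le(1+s/\alpha)\,J_{\{1,\dots,M\}}. \tag{3}
$$
For a single block, $\mathcal L(X'_k\mid R_{\{k\}})=\pi_k(\cdot\mid R_{\{k\}})$, because $X^k\sim\mu_{k-1}P_k$. Bayes' formula then gives
$$
J_{\{k\}}=0. \tag{4}
$$

### B.3. Merging adjacent intervals

**Proposition B.2.** *Let $i<j<k$, $S=\{i+1,\dots,j\}$, $S'=\{j+1,\dots,k\}$ and $T=S\cup S'$. Then*
$$
J_T\le q\Big(J_S+J_{S'}+\frac{s+L}{2}\,\mathbb E|\delta_{S'}|^2\Big),\qquad q:=\frac{s+2L}{s-L}.
$$

*Proof.* Conditionally on $(R_T,Y_T)$, we apply Lemma E.1 to the potential $U_T$, the two blocks $S,S'$, and the vectors
$$
\xi=Z^2=(X'_S,X'_{S'}),\qquad Z^1=(X'_S,X_{S'}).
$$
Take $m=s-L$, $\Lambda=s+L$ and $t=1/q$, so that $m-\Lambda t=Lt>0$. We estimate the expectations of the quantities $D_1$, $D_2$ and $\mathcal E$ in that lemma. The estimates also show that these quantities are almost surely finite.

*Bound on $D_2$.* We have $(X'_S,R_T)=R_{S'}$, and the conditional of $\nu_T$ given $x_S=X'_S$ is $\nu_{S'}$. Given $R_{S'}$, the vector $Y_S$ is a constant plus independent noise, so it can be dropped from the conditioning. Hence $\mathbb ED_2=J_{S'}$.

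*Bound on $D_1$.* We have $(X_{S'},R_T)=R_S$, and the conditional of $\nu_T$ given $x_{S'}=X_{S'}$ is $\nu_S$. The law $\nu_S$ depends only on $(R_S,Y_S)$. Therefore
$$
\mathbb ED_1=\mathbb E\,\mathrm{KL}\big(\mathcal L(X'_S\mid R_S,Y_S,Y_{S'})\,\big|\,\nu_S\big)=J_S+I(X'_S;Y_{S'}\mid R_S,Y_S).
$$
For any random variables $A,B,C$ and any kernel $Q$,
$$
I(A;B\mid C)\le\mathbb E\,\mathrm{KL}\big(\mathcal L(B\mid A,C)\,|\,Q(\cdot\mid C)\big).
$$
The old value $X_{S'}$ is part of $R_S$, so we may take $Q=\mathcal N(X_{S'},I/s)$. This gives
$$
\begin{aligned}
I(X'_S;Y_{S'}\mid R_S,Y_S)&\le I(X';Y_{S'}\mid R_S,Y_S)\\
&\le\mathbb E\,\mathrm{KL}\big(\mathcal N(X'_{S'},I/s)\,\big|\,\mathcal N(X_{S'},I/s)\big)=\frac s2\,\mathbb E|\delta_{S'}|^2 .
\end{aligned}
$$

*Bound on $\mathcal E$.* Only the first block contributes, and the quadratic part of $U_T$ cancels. Thus
$$
\mathbb E\,\mathcal E=\mathbb E|\nabla_SV(X^j)-\nabla_SV(X^k)|^2\le L^2\,\mathbb E|\delta_{S'}|^2 .
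$$

Lemma E.1 gives $J_T\le q\,\mathbb E[D_1+D_2+\mathcal E/(2L)]$, and the claim follows. ∎

## C. Main Theorem

**Theorem C.1.** *Assume H1–H3 and let $n=\lceil\log_2M\rceil$. For every $\mu$ with $\mathrm{KL}(\mu|\pi)<\infty$,*
$$
\mathrm{KL}(\mu P|\pi)\le K\,\Delta(\mu),\qquad K=\frac{68\,n^3L^2}{\alpha a}. \tag{5}
$$
*If $V$ is $\alpha$-strongly convex, (5) holds with $K=n^2L^2/(\alpha a)$. In both cases, for all $k\ge0$,*
$$
\mathrm{KL}(\mu P^k|\pi)\le\Big(1-\frac1{1+K}\Big)^k\mathrm{KL}(\mu|\pi).
$$

*Proof.* **General case.** We claim that every interval with $|T|\le2^\ell$ satisfies
$$
J_T\le\ell\,q^\ell\,\frac{s+L}2\,\mathbb E|\delta_T|^2. \tag{6}
$$
For single blocks this follows from (4). Otherwise, split $T$ into adjacent intervals $S,S'$ of length at most $2^{\ell-1}$. Since $|\delta_T|^2=|\delta_S|^2+|\delta_{S'}|^2$, Proposition B.2 and induction on $\ell$ give
$$
J_T\le q\big((\ell-1)q^{\ell-1}+1\big)\frac{s+L}2\,\mathbb E|\delta_T|^2 .
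$$
As $q\ge1$, this proves (6).

Choose $s=(3n+1)L$. Then $q=1+1/n$ and $q^n\le e$. Combining (3), (6) and Lemma B.1 gives
$$
\mathrm{KL}(\mu P|\pi)\le\Big(1+\frac{(3n+1)L}\alpha\Big)\,e\,n\,\frac{(3n+2)L}{a}\,\Delta(\mu).
$$

It remains to simplify the constant. For a scalar coordinate $x^{(1)}$, integration by parts under $\pi$ gives $\mathrm{Cov}(x^{(1)},\partial_1V)=1$ and $\mathbb E(\partial_1V)^2\le L$. Hence $\mathrm{Var}(x^{(1)})\ge1/L$, and (F2) implies $\alpha\le L$. The same argument for a conditional gives $a\le L$. The constant is therefore at most $e\,n(3n+2)^2L^2/(\alpha a)\le68\,n^3L^2/(\alpha a)$.

**Strongly convex case.** Apply Lemma E.1 with $U=V$, $m=\alpha$, $\Lambda=L$, the $M$ original blocks, $\xi=X'$ and $Z^j=X^j$. Every $D_j$ vanishes, because $X^j\sim\mu_{j-1}P_j$. Let $t\downarrow0$, then use Lemmas E.2 and B.1:
$$
\mathrm{KL}(\mu P|\pi)\le\frac1{2\alpha}\sum_j\mathbb E|\nabla_jV(X^j)-\nabla_jV(X^M)|^2\le\frac{n^2L^2}{2\alpha}\,\mathbb E|\delta|^2\le\frac{n^2L^2}{\alpha a}\,\Delta(\mu).
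$$

The last assertion follows by rearranging (5) and iterating. ∎

## D. Sharpness across regimes

*Proof of Proposition 5.1.* As in Oswald (1994), the logarithm comes from triangular truncation. For a matrix $B$, let $B^\uparrow$ be its strictly upper triangular part.

**Step 1. A reflection with large triangular part.** For $1\le j,k\le N$, set
$$
C_{jk}=\frac1{N\sin\big(\pi(k-j+\frac12)/N\big)}=\frac{-\mathrm i}N\sum_{p=0}^{N-1}e^{2\pi\mathrm i(k-j+1/2)(p+1/2)/N}.
$$
The second expression writes the real matrix $C$ as a product of three unitary matrices, so $C$ is orthogonal. Define $B$ on $\mathbb R^{2N}$ by $B_{2j-1,2k}=B_{2k,2j-1}=C_{jk}$, with all other entries zero. Then $B$ is symmetric, has zero diagonal, and satisfies $B^2=I$.

Let $u$ and $w$ be the indicators of the even and odd indices, normalized to unit length. Using $\sin x\le x$,
$$
\langle w,B^\uparrow u\rangle=\frac1N\sum_{k\ge j}C_{jk}\ge\frac1\pi\sum_{l=0}^{N-1}\frac{1-l/N}{l+1/2}\ge\frac{\log N}\pi .
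$$
One of the two eigenspaces of $B$ carries at least half of $|B^\uparrow u|^2$. After replacing $B$ by $-B$ if necessary, there is a unit vector $z$ with $Bz=-z$ and $\langle z,B^\uparrow u\rangle\ge\log N/(\sqrt2\pi)$.

**Step 2. The target.** Let $v=r^{-1/2}(1,\dots,1)\in\mathbb R^r$ and $E=vv^\top$. With indices in lexicographic order, set
$$
H=\alpha I+\tfrac12(I+B)\otimes E,
$$
and take the target $\mathcal N(0,H^{-1})$. The spectrum of $H$ is $\{\alpha,1+\alpha\}$, and its diagonal entries equal $a$. The unit vector $z\otimes v$ has eigenvalue $\alpha$.

Put $\delta=u\otimes v$. Since $H^\uparrow=\frac12B^\uparrow\otimes E+\frac12I\otimes E^\uparrow$ and $0\le\langle v,E^\uparrow v\rangle\le\frac12$,
$$
\langle z\otimes v,H^\uparrow\delta\rangle\ge\frac{\log N}9-\frac14 .
$$

**Step 3. The initial law.** Each update maps $\mathcal N(m,H^{-1})$ to a Gaussian with the same covariance, whose mean minimizes $\frac12\langle m,Hm\rangle$ in the updated coordinate. So the mean $m'$ after a sweep is the unique solution of $Hm'=H^\uparrow(m'-m)$.

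Choose $\mu=\mathcal N(m,H^{-1})$ with $m=H^{-1}H^\uparrow\delta-\delta$. Then $m'-m=\delta$ and $\Delta(\mu)=\frac a2|\delta|^2=\frac a2$. Finally,
$$
\mathrm{KL}(\mu P|\pi)=\tfrac12\langle H^\uparrow\delta,H^{-1}H^\uparrow\delta\rangle\ge\frac1{2\alpha}\langle z\otimes v,H^\uparrow\delta\rangle^2 . \qquad∎
$$

*Proof of Proposition 5.2.* The mechanism is that of Powell (1973): a long coordinate move that barely lowers the potential.

Fix the following smooth functions.

- $\rho:\mathbb R\to[1,2]$ is constant outside a compact set and satisfies $y^2+\rho(y)^2\ge3$, with equality exactly at $y=\pm1$.
- $\theta:\mathbb R\to[0,\pi/2]$ equals $0$ on $(-\infty,-1]$ and $\pi/2$ on $[1,\infty)$.
- $\chi:\mathbb R\to[0,1]$ has compact support, equals $1$ on $[-1,1]$, and satisfies $|\chi'|\le1/4$.

Put $A=\rho\cos\theta$ and $B=\rho\sin\theta$, and define
$$
\Psi(x,y,z)=\big(x-\chi(x)A(y),\;y,\;z-\chi(z)B(y)\big),\qquad W=\tfrac12|\Psi|^2 .
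$$
The map $\Psi$ is a bi-Lipschitz diffeomorphism with Jacobian determinant in $[1/4,9/4]$. Each component of $\Psi$ is bounded wherever its Hessian is nonzero, so $\nabla^2W$ is bounded.

Let $V_R=R^2W(\cdot/R)$ and $\pi_R\propto e^{-V_R}$. Then H1 holds uniformly in $R$. The map $R\Psi(\cdot/R)$ has the same bi-Lipschitz constants as $\Psi$. It sends $\pi_R$ to a density within a factor $9$ of the standard Gaussian density. By (F1), H2 also holds uniformly in $R$.

For $\eta\in(0,1)$, exact coordinate minimization of $W$ follows the path
$$
p=(0,1,-\eta)\ \to\ p\ \to\ (0,-1,-\eta)\ \to\ p'=(0,-1,0),
$$
with a unique minimizer at each step. The first and third steps use $A(1)=0$ and $B(-1)=0$. The second uses
$$
2W(0,y,-\eta)=y^2+\rho(y)^2+2\eta B(y)+\eta^2,
$$
where $B\ge0$ and $B(1)>0$. Moreover, $2W(p)=1+(\sqrt2+\eta)^2$ and $2W(p')=3$.

Take $\mu_R=\mathcal N(Rp,I)$. A Taylor expansion gives $\mathrm{KL}(\mu_R|\pi_R)=R^2W(p)+O(1)$. Since $W$ grows quadratically and the three minimizers are unique, Laplace's principle, applied to each update in turn, shows that the state after one sweep, divided by $R$, converges in probability to $p'$.

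For fixed $\tau\in(0,1)$, the integral $\int e^{\tau V_R}\mathrm d\pi_R$ is bounded in $R$. The Donsker–Varadhan inequality and Fatou's lemma then give
$$
\liminf_{R\to\infty}R^{-2}\,\mathrm{KL}(\mu_RP|\pi_R)\ge\tau W(p').
$$
The supremum in the statement is thus at least $\tau W(p')/W(p)$. Let $\tau\uparrow1$ and $\eta\downarrow0$. ∎

*Proof of Proposition 5.3.* This is a localization argument in the manner of Chen and Eldan (2022). Assume $\mathrm{KL}(\mu|\pi)<\infty$. Let $X\sim\mu$ and $Y=X+(2L)^{-1/2}G$, with $G$ an independent standard Gaussian vector.

Conditionally on $Y$, apply Lemma E.1 to $U=V+L|\cdot-Y|^2$, with $m=L$, $\Lambda=3L$ and $\xi=Z^j=X$. Here $\mathcal E=0$, and we let $t\uparrow1/3$. By the chain rule, $\mathbb ED_j\le\mathrm{KL}(\mu|\pi)-\mathrm{KL}(\mu P_j|\pi)$. Arguing as for (3), we obtain
$$
\mathrm{KL}(\mu|\pi)\le3\Big(1+\frac{2L}\alpha\Big)\sum_j\big(\mathrm{KL}(\mu|\pi)-\mathrm{KL}(\mu P_j|\pi)\big).
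$$
The claim follows from $\alpha\le L$ and the convexity of relative entropy. ∎

## E. Technical lemmata

We use the following published facts.

**(F1)** A $\lambda$-strongly log-concave law satisfies $\mathrm{LSI}(\lambda)$. Products of $\mathrm{LSI}(\alpha)$ laws satisfy $\mathrm{LSI}(\alpha)$. Reweighting an $\mathrm{LSI}(\alpha)$ law by $e^\varphi$ gives $\mathrm{LSI}(\alpha e^{-\operatorname{osc}\varphi})$, and its image under a $c$-Lipschitz map satisfies $\mathrm{LSI}(\alpha/c^2)$ (Bakry et al., 2014, Chapter 5).

**(F2)** A law satisfying $\mathrm{LSI}(\alpha)$ has a finite second moment and satisfies $\mathcal W_2^2\le(2/\alpha)\mathrm{KL}$. This transport inequality in turn bounds the covariance by $I/\alpha$ (Otto and Villani, 2000).

**(F3)** If $\pi$ satisfies $\mathrm{LSI}(\alpha)$, then for all $\mu$ and $\tau>0$,
$$
\mathrm{KL}\big(\mu*\mathcal N(0,\tau I)\,\big|\,\pi*\mathcal N(0,\tau I)\big)\le\frac{\mathrm{KL}(\mu|\pi)}{1+\alpha\tau}.
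$$
This is the forward-step estimate for the proximal sampler (Chen et al., 2022).

**(F4)** Let $\rho_0,\rho_1$ be densities with finite second moments and finite entropies. Let $\Phi$ be the quadratic-cost optimal map from $\rho_0$ to $\rho_1$. For $t\in[0,1]$, the image of $\rho_0$ under $(1-t)\mathrm{id}+t\Phi$ has entropy at least $(1-t)h(\rho_0)+t\,h(\rho_1)$ (McCann, 1997). Optimal plans, and hence these maps, can be chosen measurably in a parameter (Villani, 2009, Corollary 5.22).

The next lemma extends the argument of Ascolani et al. (2024), which corresponds to the case $Z^j=\xi$ for all $j$.

**Lemma E.1.** *Let $U$ be $m$-strongly convex with $\Lambda$-Lipschitz gradient on a product of $r$ Euclidean blocks, and let $\nu\propto e^{-U}$. Let $\xi,Z^1,\dots,Z^r$ be square-integrable random vectors with $Z^j_{\le j}=\xi_{\le j}$ and $\mathrm{KL}(\mathcal L(\xi)|\nu)<\infty$. Set*
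$$
D_j=\mathbb E\,\mathrm{KL}\big(\mathcal L(\xi_j\mid Z^j_{-j})\,\big|\,\nu_j(\cdot\mid Z^j_{-j})\big),\qquad \mathcal E=\sum_j\mathbb E|\nabla_jU(Z^j)-\nabla_jU(\xi)|^2 .
$$
*Then, for $0<t<m/\Lambda$,*
$$
\mathrm{KL}(\mathcal L(\xi)|\nu)\le\frac1t\sum_jD_j+\frac{\mathcal E}{2(m-\Lambda t)} .
$$

*Proof.* We may assume that every $D_j$ is finite. The potential $U$ lies between two coercive quadratics, so $h(\xi)$ is finite. The entropies $h(\xi_j\mid\xi_{<j})$ are bounded above by the second moments and sum to $h(\xi)$, so each is finite.

**Step 1. Triangular transport.** Recursively, let $\bar\xi_j$ be the image of $\xi_j$ under the optimal map from $\mathcal L(\xi_j\mid\xi_{<j})$ to the law under $\nu$ of $x_j$ given $x_{<j}=\bar\xi_{<j}$. Then $\bar\xi\sim\nu$. Put $u=\bar\xi-\xi$, and note that $u_j$ is a function of $\xi_{\le j}$. By construction, $h(\bar\xi_j\mid\xi_{<j})=h(\bar\xi_j\mid\bar\xi_{<j})$. Applying (F4) conditionally on $\xi_{<j}$ gives
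$$
h(\xi_j+tu_j\mid\xi_{<j})-h(\xi_j\mid\xi_{<j})\ge t\,g_j,\qquad g_j:=h(\bar\xi_j\mid\bar\xi_{<j})-h(\xi_j\mid\xi_{<j}). \tag{7}
$$
The chain rule gives $\sum_jg_j=h(\bar\xi)-h(\xi)$.

**Step 2. One block.** For any square-integrable random vector $\zeta$ with values in block $j$,
$$
\mathbb E\,\mathrm{KL}\big(\mathcal L(\zeta\mid Z^j_{-j})\,\big|\,\nu_j(\cdot\mid Z^j_{-j})\big)=\mathbb EU(\zeta,Z^j_{-j})-h(\zeta\mid Z^j_{-j})+c_j, \tag{8}
$$
where $c_j=\mathbb E\log\int e^{-U(w,Z^j_{-j})}\mathrm dw$ is finite and does not depend on $\zeta$. In particular, $h(\xi_j\mid Z^j_{-j})$ is finite.

Since $\xi_j+tu_j$ is a function of $\xi_{\le j}$, data processing gives
$$
I(\xi_j+tu_j;Z^j_{>j}\mid\xi_{<j})\le I(\xi_j;Z^j_{>j}\mid\xi_{<j})<\infty .
$$
As $Z^j_{-j}=(\xi_{<j},Z^j_{>j})$, this and (7) imply
$$
h(\xi_j+tu_j\mid Z^j_{-j})-h(\xi_j\mid Z^j_{-j})\ge t\,g_j .
$$
The left side of (8) equals $D_j$ for $\zeta=\xi_j$ and is nonnegative for $\zeta=\xi_j+tu_j$. Subtracting the two identities and using the smoothness of $U$ gives
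$$
D_j\ge t\,g_j-t\,\mathbb E\langle\nabla_jU(Z^j),u_j\rangle-\frac{\Lambda t^2}2\,\mathbb E|u_j|^2. \tag{9}
$$

**Step 3. Summation.** Write $\|u\|^2=\mathbb E|u|^2$. By Cauchy–Schwarz and strong convexity,
$$
-\sum_j\mathbb E\langle\nabla_jU(Z^j),u_j\rangle\ge\mathbb EU(\xi)-\mathbb EU(\bar\xi)+\frac m2\|u\|^2-\sqrt{\mathcal E}\,\|u\| .
$$
Also, $\mathrm{KL}(\mathcal L(\xi)|\nu)=\mathbb EU(\xi)-\mathbb EU(\bar\xi)+h(\bar\xi)-h(\xi)$. Summing (9) and dividing by $t$ therefore gives
$$
\frac1t\sum_jD_j\ge\mathrm{KL}(\mathcal L(\xi)|\nu)+\frac{m-\Lambda t}2\|u\|^2-\sqrt{\mathcal E}\,\|u\| .
$$
The last two terms sum to at least $-\mathcal E/(2(m-\Lambda t))$. ∎

The final lemma is the Rademacher–Menshov bisection argument, applied to a Lipschitz map.

**Lemma E.2.** *Let $F:\mathbb R^d\to\mathbb R^d$ be $L$-Lipschitz. For $x,x'\in\mathbb R^d$, put $x^j=(x'_{\le j},x_{>j})$ and $\delta=x'-x$. Then*
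$$
\sum_{j=1}^M|F_j(x^M)-F_j(x^j)|^2\le n^2L^2|\delta|^2 .
$$

*Proof.* For an interval $T$ with last element $k$, set $e_T^2=\sum_{l\in T}|F_l(x^k)-F_l(x^l)|^2$. This vanishes for single blocks. Split $T$ into an initial interval $S$, ending at $j$, and its complement $S'$ in $T$. The triangle inequality gives
$$
e_T\le(e_S^2+e_{S'}^2)^{1/2}+|F_S(x^k)-F_S(x^j)|\le(e_S^2+e_{S'}^2)^{1/2}+L|\delta_{S'}| .
$$
By induction on $\ell$, $e_T\le\ell L|\delta_T|$ whenever $|T|\le2^\ell$. Take $T=\{1,\dots,M\}$. ∎
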